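# The Critical Width of Finite-Difference Physics-Informed Neural Networks with ReLU Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference physics-informed neural networks (FD-PINNs) with ReLU activation reproduce the finite-difference solution when they have one neuron per grid point, but they are then undetermined between the grid points. We ask how small such a network can be while still solving the problem, and whether smallness removes the ambiguity.

For mesh size $h$ and fixed depth $L\ge3$, we show that the critical width is of order $h^{-1/(L-1)}$, in every dimension and without logarithmic factors. For the Poisson problem on a slit square, the loss stays bounded away from zero below a small multiple of this width. Above a large multiple, it can be made smaller than any prescribed power of $h$. The same order of width suffices for consistent schemes of any order, linear or nonlinear, with regular solutions. Uniform approximation cannot give these bounds, so we use a construction that is exact only on the grid.

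The same threshold decides whether a network can vanish on the grid and be nonzero on a fixed fraction of the domain. Thus ReLU FD-PINNs become able to solve the equation at the scale at which the grid ceases to determine them.

## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation (PDE) by minimizing its residual at collocation points [12]. In an FD-PINN, the derivatives in the residual are replaced by difference quotients on a grid. The activation function then need not be differentiable, and the rectified linear unit (ReLU) can be used for equations of any order.

Langer [6] analyzed this formulation and used deep ReLU networks in all FD-PINN experiments, including a Poisson problem on a slit square. On a grid with $N$ points, a first hidden layer of width $N$ reproduces the finite-difference solution [6, Proposition 4.2 and Remark 4.3]. Sufficiently wide networks also have infinitely many minimizers, which differ between the grid points [6, Theorem 4.4]. The second result was extended to variational methods in [7].

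These results suggest looking for an intermediate regime. *Can a ReLU FD-PINN be large enough to solve the equation, yet small enough to be essentially determined by its grid values?* To answer this, one needs the smallest width at which the loss can tend to zero under mesh refinement.

Two established approaches give upper bounds for that width. Memorization results fit arbitrary values with two hidden layers of width $O(\sqrt N)$ [18]; see [16] for recent width–depth trade-offs. In dimension $d$ this gives $O(h^{-d/2})$. Alternatively, for a second-order equation one may approximate a smooth solution uniformly with error $o(h^2)$, using for example [9, 10, 17]. These results specify the depth only up to constant or logarithmic factors, whereas the exact depth determines the exponent sought here. Moreover, the uniform error of a ReLU network of width $W$ and depth $L$ is at least of order $W^{-2(L-1)}$ for every smooth non-affine target [13, 17]. No uniform approximation theorem can therefore give a vanishing loss at width $O(h^{-1/(L-1)})$.

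**Contributions of this work.**

1. **Collapse below the critical width.** If $hW^{L-1}\to0$, no network is asymptotically better than the zero function for the Poisson problem (Theorem 3.2).
2. **Arbitrary order of accuracy at the critical width.** For $L\ge3$ and every $A>0$, width $Ch^{-1/(L-1)}$ reproduces any smooth function on the grid with error $O(h^A)$. The constant $C$ does not depend on the function (Theorem 4.3). This gives a vanishing loss for general schemes (Corollary 4.4).
3. **The singular example.** The same accuracy is attained for the finite-difference solution of the slit problem in [6] (Theorem 4.6). This determines its critical width up to a constant factor.
4. **No intermediate regime.** The largest fraction of the domain on which a network vanishing on the grid can be nonzero is of order $\min\{1,hW^{L-1}\}$ (Theorem 5.1). If an architecture achieves vanishing loss, widening it by any fixed percentage admits vanishing-loss sequences that do not converge to the solution, even in measure (Corollary 5.2).

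The lower bound follows directly from the classical count of affine pieces [14, 15]. The main contribution is the matching upper bound, for which several ingredients are borrowed. Digit extraction and multiplication by digits appear in [1, 8], and their combination with local Taylor polynomials in [9]. Updating a polynomial one digit at a time is the quantized tensor-train representation [5, 11], which was applied to corner singularities in [4]. The additional step here is Proposition 4.1. It multiplies the outputs of a hidden layer by polynomials, exactly on the grid, while every hidden layer still extracts a full digit.

Section 2 fixes the setting. Sections 3 and 4 treat widths below and at the critical scale, Section 5 treats non-uniqueness, and Section 6 concludes. Auxiliary results are proved in the appendix.

## 2 Preliminaries

### 2.1 Definitions and Notations

Let $K=[-1,1]^d$, let $h=1/n$ with $n\in\mathbb N$, and let $G^h=K\cap h\mathbb Z^d$. Points of $h\mathbb Z^d$ are called nodes. We write $\partial_h^\alpha$ for the forward difference quotient with multi-index $\alpha$, and
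$$\Delta_hu(z)=h^{-2}\sum_{i=1}^d\big(u(z+he_i)-2u(z)+u(z-he_i)\big).$$
The indicator function of a set $S$ is $\mathbf 1_S$, and $|S|$ denotes cardinality or Lebesgue measure. Constants $c,C>0$ never depend on $h$ or on the width.

### 2.2 Problem

The model problem is
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega,\qquad f\in C(K).$$
The domain is either $(-1,1)^d$ or the slit square $(-1,1)^2\setminus([0,1)\times\{0\})$. The slit square with $f=1$ is the example in [6, Section 5.1].

For $n\ge2$, set $\Omega^h=\Omega\cap G^h$, $\Gamma^h=\Gamma\cap G^h$ and $\|g\|_h^2=|\Omega^h|^{-1}\sum_{z\in\Omega^h}g(z)^2$. The FD-PINN losses with soft and hard boundary conditions are
$$\mathcal J_{\rm soft}(u)=\|\Delta_hu+f\|_h^2+\frac{\alpha_{\mathcal B}}{|\Gamma^h|}\sum_{z\in\Gamma^h}u(z)^2,\qquad \mathcal J_{\rm hard}(u)=\|\Delta_h(u\mathbf 1_{\Omega^h})+f\|_h^2,$$
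where $\alpha_{\mathcal B}>0$ is fixed. Statements about $\mathcal J$ hold for both losses.

The finite-difference solution $U$ satisfies $-\Delta_hU=f$ on $\Omega^h$ and $U=0$ on $\Gamma^h$. Comparison with $\frac12\|f\|_\infty(1-x_1^2)$ gives $|U|\le\frac12\|f\|_\infty$.

### 2.3 Neural Networks

Let $\sigma(t)=\max\{0,t\}$. As in [6], a network of depth $L$ has
$$k:=L-1$$
hidden layers and an affine output layer. We denote by $\mathcal H_{W,L}$ the ReLU networks $\mathbb R^d\to\mathbb R$ of depth $L$ with at most $W$ neurons in each hidden layer. The weights are unrestricted, and there are no skip connections. Placing networks side by side gives $\mathcal H_{W,L}+\mathcal H_{W',L}\subset\mathcal H_{W+W',L}$. The depth is fixed whenever $h\to0$.

We recall the standard count of pieces [14, 15].

**Lemma 2.1.** *On every line, a function in $\mathcal H_{W,L}$ is piecewise affine with at most $(W+1)^k$ pieces.*

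*Proof.* On an interval where all outputs of one layer are affine, each neuron of the next layer creates at most one breakpoint. Each layer thus multiplies the number of intervals by at most $W+1$. ∎

## 3 FD-PINNs Below the Critical Width

We begin with an example in which the necessary width is known almost exactly. For an integer $b\ge1$, let $Z_b:[0,1]\to[0,1]$ be the piecewise affine interpolant of the values $Z_b(i/b)=i\bmod2$.

**Example 3.1.** Let $d=1$, $f=1$ and $b=\lceil(n+1)^{1/k}\rceil$. The least width at which $\mathcal J_{\rm soft}$ has a zero lies between $b-1$ and $b+1$.

Indeed, a breakpoint affects the second difference at no more than two nodes, and there are $2n-1$ interior nodes. Zero loss therefore requires $n$ breakpoints, and Lemma 2.1 gives $W\ge b-1$.

For the converse we use Yarotsky's construction [17] in base $b$. Let $q(t)=t(1-t)$, and let $I_b$ denote interpolation on $b$ equal subintervals of $[0,1]$. From $q-I_bq=b^{-2}q\circ Z_b$ we obtain
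$$I_{b^k}q=\sum_{j=0}^{k-1}b^{-2j}(I_bq)\circ Z_b^{\circ j}.$$
In each layer, $b$ neurons compute both $Z_b$ and $I_bq$, and one more carries the nonnegative partial sum. After rescaling, this network interpolates $(1-x^2)/2$ at the knots $-1-h/2+2hi$, $0\le i\le b^k$. The interpolation error equals $3h^2/8$ at every node. Adding this constant gives zero loss.

The counting argument extends to every dimension.

**Theorem 3.2 (Collapse).** *Let $L\ge2$ and $\kappa=h(W+1)^k$. There is $C=C(d)$ such that every $u\in\mathcal H_{W,L}$ satisfies*
$$\mathcal J(u)\ge\|f\|_h^2-C\kappa\|f\|_\infty^2 .$$
*If in addition $\mathcal J_{\rm hard}(u)\le\mathcal J_{\rm hard}(0)$, then $\|u\|_h\le C\sqrt\kappa\,\|f\|_\infty$.*

*Proof.* Put $\bar u=u$ for the soft loss and $\bar u=u\mathbf 1_{\Omega^h}$ for the hard loss. Let $S=\{z\in\Omega^h:\Delta_h\bar u(z)\ne0\}$.

There are $d(2n-1)^{d-1}$ axis-parallel grid lines through interior nodes. By Lemma 2.1, the second difference of $u$ along each of them is nonzero at no more than $2(W+1)^k$ nodes. Replacing $u$ by $\bar u$ affects only the $O(n^{d-1})$ neighbors of $\Gamma^h$. Hence $|S|\le C\kappa|\Omega^h|$. Outside $S$ the residual equals $f$, which proves the first claim.

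Under the additional assumption, $\|(\Delta_h\bar u+f)\mathbf 1_S\|_h\le\|f\mathbf 1_S\|_h$. Consequently
$$\|\Delta_h\bar u\|_h\le2\|f\mathbf 1_S\|_h\le C\sqrt\kappa\,\|f\|_\infty .$$
Since $\bar u$ vanishes outside $\Omega^h$, summation by parts and the discrete Poincaré inequality give $\|\bar u\|_h\le C\|\Delta_h\bar u\|_h$. ∎

Note that $\mathcal J(0)=\|f\|_h^2$. For $f\not\equiv0$, reducing this loss by any fixed percentage therefore requires $W\ge ch^{-1/k}$ for small $h$.

## 4 FD-PINNs at the Critical Width

We build networks layer by layer. A function on $G^h$ is *available at level $j$* if it agrees on $G^h$ with an affine function of the outputs of hidden layer $j$. At level $0$, the affine functions of $x$ are available.

The basic operation is a *lookup* (Lemma A.1). Suppose that $s$ and $g_0,\dots,g_{b-1}$ are available at level $j-1$. Then $2b$ neurons in layer $j$ select one of the $g_i$, according to which of $b$ prescribed intervals contains $s$.

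### 4.1 Exact Multiplication by Polynomials

A grid coordinate has $k$ digits in a base of size about $h^{-1/k}$, and a layer of critical width can extract one digit. No layer is left over to prepare the coefficients of a local polynomial. We compute these coefficients alongside the first digit, and then apply the first two digits to them simultaneously.

**Proposition 4.1.** *Let $L\ge3$ and $D\ge1$. Suppose that the functions $c_\alpha$, $|\alpha|\le D$, are available at level $1$ from a common layer of $m$ neurons. Then there is $u\in\mathcal H_{W,L}$ with $W\le m+C(d,D)h^{-1/k}$ such that*
$$u(x)=\sum_{|\alpha|\le D}c_\alpha(x)\,x^\alpha\qquad\text{for all }x\in G^h .$$

*Proof.* For $e\in\{1\}\times\{0,\dots,D\}^{d-1}$, put
$$s_e(x)=h^{-1}e\cdot\big(x+(1,\dots,1)\big).$$
On $G^h$ this is an integer in $[0,2dD/h]$. By Lemma A.3, every monomial $x^\alpha$ is a sum of univariate polynomials of degree at most $D$ in the $s_e$. The target therefore equals
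$$\sum_eP_e(x;s_e(x)),$$
where $P_e(x;\cdot)$ has degree at most $D$ and its coefficients are linear combinations of the $c_\alpha(x)$. We treat each $e$ separately and omit it from the notation.

Identify polynomials with their coefficient vectors in $\mathbb R^{D+1}$. Let $E_\delta$ be the matrix of the shift $p\mapsto p(\delta+\cdot)$. Its entries are polynomials of degree at most $D$ in $\delta$.

Set $B=\lceil(3dD/h)^{1/k}\rceil$. Then $0\le s<B^k$, so we can write
$$s=\sum_{j=1}^ki_jB^{k-j},\qquad i_j\in\{0,\dots,B-1\}.$$
Define
$$\tau_j=\sum_{l>j}i_lB^{k-l},\qquad S_j=E_{s-\tau_j}P .$$
Thus $\tau_0=s$, $i_j=\lfloor\tau_{j-1}/B^{k-j}\rfloor$ and $\tau_j=\tau_{j-1}-i_jB^{k-j}$. A lookup on $\tau_{j-1}$ with $B$ entries makes $\tau_j$ available at level $j$. We show that $S_j$ can be made available at level $j$ for every $j\ge2$.

*Layer 1.* The vector $P$ is available by assumption. One further lookup on $s$ provides $i_1$.

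*Layer 2.* The matrix $E_{i_1B^{k-1}+i_2B^{k-2}}$ is a polynomial of degree at most $D$ in $(i_2,i_1)$. Lemma A.3 in two variables gives matrix-valued univariate polynomials $M_0,\dots,M_D$ such that
$$S_2=\sum_{\lambda=0}^DM_\lambda(i_2+\lambda i_1)\,P. \tag{1}$$
The digit $i_2$ is not available at level $1$. However,
$$i_2+\lambda i_1=\big\lfloor \tau_1/B^{k-2}+\lambda i_1\big\rfloor,$$
and the argument of the floor function is available at level $1$. The left-hand side lies in $\{0,\dots,(D+1)B-1\}$. For each fixed value $i$, the vector $M_\lambda(i)P$ is available at level $1$. Hence each component of each summand in (1) is a lookup with at most $(D+1)B$ entries.

*Layers $j\ge3$.* We have $S_j=E_{i_jB^{k-j}}S_{j-1}$. Each component is a lookup on $\tau_{j-1}$ with $B$ entries.

Since $\tau_k=0$, the constant coefficient of $S_k$ is $P(x;s(x))$. The output layer sums these coefficients over $e$. Each $e$ uses at most $4(D+1)^3B$ neurons per layer, so $W\le m+4(D+1)^{d+2}B$. ∎

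### 4.2 Smooth Solutions

The cost $m$ of the coefficients enters Proposition 4.1 additively. This allows us to use many local polynomials without changing the order of the width.

**Proposition 4.2.** *Let $L\ge3$ and $D\ge1$, and let*
$$v(x)=\operatorname{Re}\sum_{p\in\mathbb Z^d}a_pe^{\mathrm i\pi p\cdot x/2},\qquad \Lambda:=\sum_p|a_p|\,|p|_1^{D+1}<\infty .$$
*For every integer $b\ge1$ there is $u\in\mathcal H_{W,L}$ with*
$$W\le C\big(h^{-1/k}+b^{d+1}\big),\qquad \max_{G^h}|u-v|\le C\Lambda\,b^{-D-1},$$
*where $C=C(d,D)$.*

*Proof.* Discarding the modes with $|p|_\infty>b$ causes an error of at most $\Lambda b^{-D-1}$. The constant mode is kept exactly.

Each remaining mode is a function of $t=p\cdot x\in[-|p|_1,|p|_1]$. Divide this interval into $b$ equal parts. On each part, replace the mode by its Taylor polynomial of degree $D$ at the left endpoint. The error is at most $|a_p|(\pi|p|_1/b)^{D+1}$.

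The resulting function is a polynomial in $x$ whose coefficients are step functions of $t$ on a common partition into $b$ intervals. By Lemma A.1(i) with $g=1$, all these step functions are available at level $1$ from $2b$ neurons. Sum over $p$ and apply Proposition 4.1 with $m=2b(2b+1)^d$. ∎

Given $A>0$, we use the parameters
$$b=\big\lceil h^{-1/(2k(d+1))}\big\rceil,\qquad D=\lceil2k(d+1)A\rceil. \tag{2}$$
They satisfy $b^{d+1}\le2^{d+1}h^{-1/(2k)}$ and $b^{-D-1}\le h^A$.

**Theorem 4.3 (Accuracy at the critical width).** *Let $L\ge3$ and $A>0$. There is $C_*=C_*(d,L,A)$ such that, for every $v\in C^\infty(K)$ and every $h$, some $u_h\in\mathcal H_{W,L}$ satisfies*
$$W\le C_*h^{-1/(L-1)},\qquad\max_{G^h}|u_h-v|\le C(v,d,L,A)\,h^A .$$

*Proof.* Extend $v$ to a smooth function of period $4$ in each variable. Its Fourier coefficients decay faster than any power. Apply Proposition 4.2 with (2). ∎

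Consider now a general scheme for a PDE of order at most $r$. We assume that its residual at a collocation point $z$ has the form
$$F\big(z,\ \partial_h^{\alpha_1}u(z+h\gamma_1),\dots,\partial_h^{\alpha_m}u(z+h\gamma_m)\big). \tag{3}$$
Here $|\alpha_j|\le r$ and $\gamma_j\in\mathbb Z^d$ are fixed, $F$ is continuous on $K\times\mathbb R^m$, and all nodes involved belong to $G^h$. Finitely many different expressions of this form may be used, for example in the interior and on the boundary.

**Corollary 4.4.** *Let $L\ge3$. Suppose that the residuals (3) of some $v\in C^r(K)$ tend to zero uniformly as $h\to0$. Then the same holds for networks $u_h\in\mathcal H_{W,L}$ with $W\le C(d,L,r)h^{-1/(L-1)}$.*

*Proof.* Choose smooth $v_j\to v$ in $C^r(K)$, and apply Theorem 4.3 to each $v_j$ with $A=r+1$. The width bound does not depend on $j$, and the difference quotients of the error up to order $r$ are $O(h)$ for each fixed $j$. Those of $v_j-v$ are bounded by $\|v_j-v\|_{C^r}$.

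Letting $j\to\infty$ sufficiently slowly as $h\to0$, we obtain $\partial_h^\alpha(u_h-v)\to0$ uniformly for $|\alpha|\le r$. The claim follows because $F$ is uniformly continuous on compact sets. ∎

**Remark 4.5.**

(a) Systems are covered by using one network for each component.

(b) For non-affine $v$ and $A>2$, the accuracy in Theorem 4.3 cannot hold on all of $K$. At this width the uniform error is at least $ch^2$ [13, 17].

(c) For $L=2$, the conclusion of Corollary 4.4 holds for any widths with $hW\to\infty$. Indeed, $p\cdot x$ takes $O(1/h)$ values on $G^h$ for fixed $p\in\mathbb Z^d$. One lookup per mode thus represents a fixed trigonometric polynomial exactly, and these polynomials are dense in $C^r(K)$.

(d) The threshold is caused by the activation. Networks with $\tanh$ activation are dense in $C^r(K)$ [3]. In the setting of Corollary 4.4, they reach any fixed tolerance on all fine grids at a width independent of $h$.

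### 4.3 Poisson Equation with Singularity

Corollary 4.4 does not apply to the slit problem, whose solution has a kink along the slit and an unbounded gradient at its tip. We therefore approximate the discrete solution directly.

**Theorem 4.6.** *Let $\Omega$ be the slit square, $L\ge3$ and $A>0$. Let $f=\gamma+f_0$ with $\gamma\in\mathbb R$ and $f_0\in C_c^\infty(\Omega)$. Then there are $u_h\in\mathcal H_{W,L}$ with*
$$W\le C(L,A)\,h^{-1/(L-1)},\qquad\max_{G^h}|u_h-U|\le C(f,L,A)\,h^A .$$

*Proof.* Let $V$ consist of the four corners of $K$ and the points $(0,0)$ and $(1,0)$. Distances to $V$ are measured in the maximum norm.

*Step 1: partition of the grid.* Consider the dyadic squares $\rho(a+[0,1)^2)$, where $a\in\mathbb Z^2$ and $\rho=2^jh$, $j\ge0$. Call such a square admissible if its distance to $V$ is at least $8\rho$. For each node of $G^h$, select the largest admissible square containing it. If there is none, select the square of side $h$ containing it.

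Dyadic subsquares of admissible squares are admissible, so distinct selected squares are disjoint. The parent of a selected square of side $\rho$ is not admissible. The square therefore lies within distance $18\rho$ of $V$. Hence the number of selected squares of each side length is bounded by an absolute constant. Selected admissible squares have $\rho\le1/8$. Each of the others contains a single node, at which a constant network represents $U$.

*Step 2: local extension.* Let $Q$ be a selected admissible square of side $\rho$. Choose $z\in Q\cap G^h$ and put $Q^*=z+[-3\rho,3\rho]^2$. This square contains no point of $V$ and has side less than $1$. It is therefore either contained in $\Omega$, or meets $\Gamma$ in exactly one straight segment, which crosses it completely.

In the first case, put $\tilde U=U$ and $\tilde f=f$.

In the second case, $Q\cap G^h$ lies on one closed side of the segment, and the open part of $Q^*$ on that side belongs to $\Omega$. For the slit, this holds because every dyadic square lies in $\{x_2\ge0\}$ or in $\{x_2<0\}$. Let $q$ be $-\frac12$ times the squared distance to the line of the segment, so that $-\Delta_hq=1$. The function $U-\gamma q$ vanishes on the segment. Extend it and $f_0$ from the chosen side by odd reflection. This defines both on all of $Q^*$, because the center $z$ lies on the chosen side. Adding $\gamma q$ and $\gamma$, respectively, gives $\tilde U$ and $\tilde f$.

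In both cases, $\tilde U=U$ on $Q\cap G^h$ and $-\Delta_h\tilde U=\tilde f$ at the interior nodes of $Q^*$. The function $\tilde f$ is smooth, since $f_0$ vanishes near $\Gamma$. Moreover, $\tilde U$ and each derivative of $\tilde f$ are bounded independently of $h$ and $Q$.

*Step 3: local Fourier series.* Put $h'=h/\rho$, so that $1/h'\in\mathbb N$. Fix $\psi\in C_c^\infty((-2,2)^2)$ with $\psi=1$ on $K$, and set
$$v(y)=\psi(y)\,\tilde U(z+\rho y),\qquad y\in h'\mathbb Z^2 .$$
The rescaled right-hand side $\rho^2\tilde f(z+\rho y)$ has uniformly bounded derivatives of each order. By Lemma A.4, $|\partial_{h'}^\alpha v|\le C_\alpha$ uniformly in $h$ and $Q$.

Expand $v$ in its discrete Fourier series of period $4$:
$$v(y)=\sum_{p\in\mathbb Z^2\cap(-2/h',\,2/h']^2}a_pe^{\mathrm i\pi p\cdot y/2}.$$
In this range, $|e^{\mathrm i\pi p_jh'/2}-1|/h'\ge|p_j|$. Summation by parts therefore gives $|a_p|\le C_l(1+|p|_1)^{-l}$ for every $l$. In particular, the quantity $\Lambda$ of Proposition 4.2 is bounded uniformly in $h$ and $Q$.

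Apply that proposition on the grid $G^{h'}$, with $b$ and $D$ given by (2) for the *original* mesh size $h$. Since $Q\subset z+\rho K$, undoing the scaling gives a network $u_Q$ of width at most
$$C(L,A)\big((\rho/h)^{1/k}+h^{-1/(2k)}\big)$$
with $|u_Q-U|\le Ch^A$ on $Q\cap G^h$.

*Step 4: assembly.* By Lemma A.2, four additional neurons per layer make $u_Q$ vanish on $G^h\setminus Q$ without changing it on $Q\cap G^h$. Let $u_h$ be the sum of these networks over all selected squares. Its error on $G^h$ is at most $Ch^A$. By Step 1, its width is at most
$$C(L,A)\sum_{j\ge0,\ 2^j\le1/h}\big(2^{j/k}+h^{-1/(2k)}\big)\le C'(L,A)\,h^{-1/k}.\qquad∎$$

**Corollary 4.7 (Critical width).** *Let $\Omega$ be the slit square and $L\ge3$.*

(i) *Let $f=1$. There is $c>0$, and for every $A>0$ there is $C$, such that*
$$\inf_{\mathcal H_{W,L}}\mathcal J\ge\tfrac12\quad\text{if }W+1\le c\,h^{-1/(L-1)},\qquad \inf_{\mathcal H_{W,L}}\mathcal J\le Ch^A\quad\text{if }W\ge C\,h^{-1/(L-1)}.$$

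(ii) *There is $C=C(L)$ such that $W\ge Ch^{-1/(L-1)}$ implies $\inf_{\mathcal H_{W,L}}\mathcal J\to0$ for every $f\in C(K)$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound in (i), use $\mathcal J(u)\le Ch^{-4}\max_{G^h}|u-U|^2$ and Theorem 4.6 with exponent $2+A/2$.

For (ii), apply Theorem 4.6 with exponent $3$ to a right-hand side $f_0\in C_c^\infty(\Omega)$. The width does not depend on $f_0$. For the loss with right-hand side $f$, convergence of Riemann sums gives
$$\limsup_{h\to0}\inf_{\mathcal H_{W,L}}\mathcal J\le\tfrac14\|f-f_0\|_{L^2(\Omega)}^2 .$$
The right-hand side can be made arbitrarily small. ∎

## 5 Non-Uniqueness Between Grid Points

The non-uniqueness proof in [6] adds to a minimizer a network $\Phi$ that vanishes on the grid. A narrow ridge between two grid hyperplanes already has this property, but it changes the function only on a set of measure $O(h)$. To measure how much of the domain is undetermined, define
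$$\mu(W,L,h)=\sup\left\{\frac{|\{x\in K:\Phi(x)\ne0\}|}{|K|}\ :\ \Phi\in\mathcal H_{W,L},\ \Phi=0\text{ on }G^h\right\}.$$

**Theorem 5.1.**

(i) *For $L\ge2$ and $W\ge4$,*
$$\min\Big\{1,\tfrac h2\lfloor W/4\rfloor^{k}\Big\}\le\mu(W,L,h)\le3^dh(W+1)^{k}.$$
*The lower bound remains valid if $\{\Phi\neq0\}$ is replaced by $\{\Phi=1\}$.*

(ii) *Let $L\ge3$, $W\ge12h^{-1/k}$ and $1\le\nu<\infty$. For every $w\in L^\nu(K)$ there are $\Phi_h\in\mathcal H_{W,L}$, vanishing on $G^h$, with $\Phi_h\to w$ in $L^\nu(K)$.*

*Proof.* *Upper bound.* Let $\Phi$ vanish on $G^h$. Consider a random point with independent coordinates, the first $j$ uniform on $[-1,1]$ and the others uniform on the $2n+1$ grid values. Let $\beta_j$ be the probability that $\Phi$ is nonzero at this point. Then $\beta_0=0$.

Divide a line in direction $j$ into its $2n$ intervals between consecutive grid values. The function $\Phi$ vanishes on such an interval unless there is a breakpoint inside it or $\Phi$ is nonzero at an endpoint. Averaging and using Lemma 2.1, we get
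$$\beta_j\le\frac{(W+1)^k+2(2n+1)\beta_{j-1}}{2n}\le\frac h2(W+1)^k+3\beta_{j-1}.$$
This gives the required bound on $\beta_d$.

*Lower bound.* We use the sawtooth composition of [15]. Let $b=\lfloor W/4\rfloor$, and extend $Z_b$ by constants outside $[0,1]$. This function needs $b+1$ neurons. The first $k-1$ hidden layers compute
$$s(x)=Z_b^{\circ(k-1)}\Big(\frac{x_1+1}{hb^k}\Big),$$
which belongs to $b^{-1}\mathbb Z$ on $G^h$.

Take $g=1$, $0<\eta<1/(4b)$ and $M\ge\max_K|g|/\eta$, and put
$$T_a=\sigma\big(g+M(s-a)\big)-\sigma\big(M(s-a)\big).$$
Then $|T_a|\le|g|$. Moreover, $T_a=0$ for $s\le a-\eta$ and $T_a=g$ for $s\ge a+\eta$. With $4b$ neurons in the last hidden layer, define
$$\Phi=\sum_{i=0}^{b-1}\big(T_{i/b+\eta}-T_{(i+1)/b-\eta}\big).$$
The $i$-th summand vanishes unless $i/b<s<(i+1)/b$, and equals $g$ when $i/b+2\eta\le s\le(i+1)/b-2\eta$. Hence $\Phi=0$ on $G^h$ and $|\Phi|\le2|g|$.

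On the slab $K\cap\{x_1+1\le hb^k\}$, the function $s$ lies in $b^{-1}\mathbb Z$ only on finitely many hyperplanes. Thus $\Phi=g$ on this slab, except on a set whose measure tends to zero with $\eta$. This proves (i).

*Proof of (ii).* Take $b=\lceil(2/h)^{1/k}\rceil\le3h^{-1/k}$, so that the slab is all of $K$. Let $g$ be a network with one hidden layer that approximates $w$ in $L^\nu(K)$. Since $k\ge2$, it can be computed in the first layer and passed to the last hidden layer, using $g=\sigma(g+M')-M'$ on $K$ for large $M'$. For fixed $g$ and small $h$, the width is still at most $4b$. Choosing $\eta$ small makes $\Phi$ arbitrarily close to $g$ in $L^\nu(K)$. A diagonal argument completes the proof. ∎

**Corollary 5.2 (No intermediate regime).** *Let $L\ge2$ and $f\not\equiv0$. Suppose that $u_h\in\mathcal H_{W(h),L}$ satisfies $\mathcal J(u_h)\to0$. For every $\varepsilon>0$ there are $\tilde u_h\in\mathcal H_{\lfloor(1+\varepsilon)W(h)\rfloor,L}$ with $\tilde u_h=u_h$ on $G^h$ and*
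$$\liminf_{h\to0}\big|\{x\in\Omega:\tilde u_h(x)-u_h(x)=1\}\big|>0 .$$
*In particular, the two sequences have the same loss, and at least one of them does not converge in measure to the PDE solution.*

*Proof.* Theorem 3.2 gives $W(h)\ge ch^{-1/k}$ for small $h$. Hence $h\lfloor\varepsilon W(h)/4\rfloor^k$ is bounded away from zero. Add to $u_h$ a network of width $\lfloor\varepsilon W(h)\rfloor$ from Theorem 5.1(i). ∎

## 6 Conclusion

For ReLU FD-PINNs of fixed depth, the quantity $hW^{L-1}$ governs both solvability and ambiguity. When it is small, the grid values determine the network on most of the domain, but the Poisson loss cannot be reduced appreciably. When it exceeds a suitable constant and $L\ge3$, smooth solutions and the singular example of [6] can be reproduced on the grid to any prescribed algebraic order. For these problems, the width $N$ used in [6] for exact interpolation can be replaced by $O(N^{1/(d(L-1))})$, and this order is optimal for the Poisson loss. At the same scale, perturbations invisible to the loss become dense in $L^\nu$ as the grid is refined. No choice of the growth rate of the width therefore gives both properties.

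These results concern representability. The constructions use large weights and large constants, and they do not show that training finds the networks. For $L=2$ and $d\ge2$, we have not decided whether a fixed multiple of $1/h$ suffices for smooth solutions, nor determined the critical width of the slit problem.

## Appendix A. Auxiliary Results

### A.1 Network Operations on a Finite Grid

**Lemma A.1 (Lookup).** *Let $s,g,g_0,\dots,g_{b-1}$ be available at level $j-1$.*

(i) *For $a\in[-\infty,\infty)$, two neurons make $g\,\mathbf 1_{\{s\ge a\}}$ available at level $j$.*

(ii) *For $-\infty=a_0<a_1<\dots<a_b=\infty$, the function $\sum_ig_i\mathbf 1_{\{a_i\le s<a_{i+1}\}}$ can be made available at level $j$ with $2b$ neurons.*

*Proof.* Since $G^h$ is finite, there is $a'\in\mathbb R$ such that $s-a'$ is positive where $s\ge a$ and negative at all other nodes. Choose $M>0$ with $M|s-a'|\ge|g|$ on $G^h$. Then
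$$g\,\mathbf 1_{\{s\ge a\}}=\sigma\big(g+M(s-a')\big)-\sigma\big(M(s-a')\big)\quad\text{on }G^h .$$
For (ii), apply this to each term of $\sum_i(g_i-g_{i-1})\mathbf 1_{\{s\ge a_i\}}$, where $g_{-1}=0$. ∎

**Lemma A.2 (Localization).** *Let $L\ge3$, $u\in\mathcal H_{W,L}$, and let $Q$ be a bounded axis-parallel box. Some network in $\mathcal H_{W+2d,L}$ agrees with $u\mathbf 1_Q$ on $G^h$.*

*Proof.* Without changing $Q\cap G^h$, we may assume $Q=\prod_i[a_i,b_i]$. The first layer computes
$$\omega(x)=\sum_i\big(\sigma(a_i-x_i)+\sigma(x_i-b_i)\big),$$
which vanishes on $Q$ and is positive elsewhere. One neuron per layer passes $\omega$ on. Subtract $M\omega$ from the input of every neuron in the last hidden layer, and multiply the output bias by the new neuron $\sigma(1-M\omega)$. The values on $Q$ are unchanged. For large $M$, the whole last hidden layer vanishes on $G^h\setminus Q$. ∎

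The following ridge decomposition is classical.

**Lemma A.3.** *Every polynomial of degree at most $D$ on $\mathbb R^d$ has the form $\sum_eP_e(e\cdot x)$, where $e$ ranges over $\{1\}\times\{0,\dots,D\}^{d-1}$ and each $P_e$ has degree at most $D$.*

*Proof.* For $l\le D$, regard $(x_1+\lambda_2x_2+\dots+\lambda_dx_d)^l$ as a polynomial in $\lambda$. It has degree at most $D$ in each variable. Every monomial of degree $l$ in $x$ occurs, up to a nonzero factor, as one of its coefficients. Lagrange interpolation expresses each coefficient as a linear combination of the values at $\lambda\in\{0,\dots,D\}^{d-1}$. ∎

### A.2 Interior Estimates for Difference Quotients

Estimates of the following type go back to [2]. We include a proof by reflection and comparison.

**Lemma A.4.** *Let $\psi\in C_c^\infty((-2,2)^2)$ and $F\in C^\infty([-3,3]^2)$. Let $Y$ be a function on the nodes of $[-3,3]^2$ with $-\Delta_hY=F$ at the interior nodes. Then $|\partial_h^\alpha(\psi Y)|\le C$, where $C$ depends only on $\alpha$, $\psi$ and bounds for $\max|Y|$ and $\|F\|_{C^{|\alpha|}}$.*

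*Proof.* We first bound a single difference quotient. Choose coordinates $(t,y)$ in which the two neighboring nodes are $(\pm h/2,0)$. Let $r\in h\mathbb N$. Suppose that $|Y|\le M_0$ on the rectangle $|t|\le r+h/2$, $|y|\le r$, and that $|\Delta_hY|\le M_1$ at its interior nodes. Put
$$w(t,y)=\tfrac12\big(Y(t,y)-Y(-t,y)\big),\qquad R(t,y)=\frac{M_0}{r^2}y^2+\Big(\frac{M_0}{r^2}+M_1\Big)\big(t(3r-t)+h^2\big).$$
Then $\Delta_hR=-2M_1$. Each of the functions $\varphi=R\pm w$ therefore satisfies $\Delta_h\varphi\le0$. On the half $t\ge h/2$, it is nonnegative where $t=r+h/2$ or $|y|=r$. Also $\varphi(-h/2,y)+\varphi(h/2,y)\ge0$.

Suppose that $\varphi$ had a negative minimum on this half, and take a minimizing node with the largest $t$. Its right neighbor has a strictly larger value. No other neighbor has a smaller value, since for $t=h/2$ the left neighbor is positive. This contradicts $\Delta_h\varphi\le0$. Hence $|w(h/2,0)|\le R(h/2,0)$, which gives
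$$h^{-1}|Y(h/2,0)-Y(-h/2,0)|\le5\,(M_0/r+M_1r).$$

Difference quotients commute with $\Delta_h$, and those of $F$ are bounded by its derivatives. For $h\le h_0(\alpha)$, we may thus apply this estimate successively on nested squares, with $r$ comparable to $1/(1+|\alpha|)$. This bounds all difference quotients of $Y$ up to order $|\alpha|$ on $[-\frac52,\frac52]^2$, and the discrete product rule gives the claim. For $h>h_0(\alpha)$, use $|\partial_h^\alpha(\psi Y)|\le(2/h)^{|\alpha|}\max|\psi Y|$. ∎
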